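# An Exact Slope Threshold for Type III Neuron Models with Integral Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type III neurons respond to how quickly their input rises rather than to how large it becomes. We determine the least slope that can evoke a spike, over all Lipschitz inputs, in neuron models of any dimension whose adaptation is an integral feedback and whose other currents satisfy a monotonicity condition. The class contains the adaptive hybrid models in their Type III regime, with or without passive dendrites, first-order inward currents and multistage adaptation. No separation of timescales is assumed. Among inputs that keep the voltage above a given level, the optimal protocol is a hyperpolarization to that level followed by a linear ramp. Suppose also that the steady-state response is monotone and that the critical ramp has positive slope and overshoots its steady state. Then the duration of that ramp bounds the delay from a supercritical slope to any spike that does not closely follow a reset. For quadratic models we compute the threshold in closed form. For the planar Type III hybrid model we prove phase locking from every initial condition, given a positive threshold, fast growth of the nonlinearity and sufficient spike-triggered adaptation. In the same model, two-pulse coincidence detection holds for all subthreshold pulse sizes if and only if rest is a node.

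**Key words.** Type III excitability, slope detection, post-inhibitory facilitation, phase locking, coincidence detection, sliding method.

**AMS subject classifications.** 37B55, 34A38, 34H05, 37N25, 92C20.

## 1. Introduction

In Hodgkin's classification [10], neurons of Types I and II answer a strong constant current with repetitive firing. A Type III neuron fires at the onset of the current and then falls silent. Such cells are prominent in the auditory brainstem, where some of them fire only if they are depolarized faster than a definite rate [6].

Four responses to transient inputs are associated with this type of excitability [5, 12]. In *slope detection*, firing depends on the rate of change of the input. In *post-inhibitory facilitation* (PIF), an earlier inhibition makes an otherwise ineffective excitation succeed. In *phase locking*, spikes are confined to part of each cycle of a periodic input. In *coincidence detection*, several inputs evoke a spike only if they arrive close together.

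Rubin, Signerska-Rynkowska and Touboul [14] gave the first proofs of slope detection and PIF, in a planar hybrid model. Their slope theorem concerns tent-shaped inputs. Under restrictions on the amplitude, it shows that very small and very large slopes fail and that some intermediate slope succeeds. It does not locate the threshold or apply to other waveforms. They expected the phenomena to persist in more general models, and they left open the necessary and sufficient conditions for phase locking and coincidence detection.

A neuron does not receive tents, so the question behind this work is whether the cell has a slope threshold that holds for *every* input. Since the input may be any waveform, and may exploit rebound and resonance, this is an optimization over an infinite-dimensional set. We solve it for models of any dimension with integral adaptation, under the monotonicity assumptions (A1)–(A3) below.

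- **Slope detection and PIF (Theorem 3.1).** Hold the cell at a voltage $a$ below rest and then apply a ramp. Let $\beta_a$ be the critical slope in this one experiment, and suppose that it is positive. An input of slope at most $\beta$ that keeps the voltage above $a$ can fire the resting cell if and only if $\beta>\beta_a$. Under a further assumption (A4), the critical ramp has a finite duration $T_a$ and $\beta_a$ is strictly increasing in $a$. For quadratic models the threshold for voltage blow-up is explicit (Proposition 3.5).
- **Phase locking (Corollary 4.1, Theorem 4.2).** Under the same assumptions, every spike that does not closely follow a reset occurs within time $T_a$ of a slope larger than $\beta_a$. In the planar model we remove the restrictions on voltage and resets, provided that the threshold is positive, the nonlinearity grows fast in both directions, and spike-triggered adaptation is large enough.
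- **Coincidence detection (Corollary 5.1, Theorem 5.2).** Each such spike requires more than a definite number of synaptic inputs within one synaptic rise time. In the planar Type III model, all pairs of subthreshold pulses have at most a single window of effective lags, starting at zero, if and only if rest is a node.

Theorem 3.1 also allows adaptation that leaks at a rate $c>0$. The quantity detected is then $I'+cI$ rather than the slope $I'$.

These models have negative feedback, so a larger input need not give a larger voltage. Our starting observation is that the *slope* of the input, regarded as a functional of the voltage trace, nevertheless obeys a maximum principle. One can therefore slide the response to the critical ramp under any other spiking trace and compare the two inputs where the traces touch.

Section 2 describes the models. Section 3 establishes the threshold, and sections 4 and 5 treat phase locking and coincidence detection. Section 6 relates the results to earlier work and describes their limits.

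## 2. Neuron Model and Assumptions

We consider a voltage $v$, an adaptation current $w$, and $n\ge0$ further variables $x$:
$$
v'=f(v,x)-w+I(t),\qquad w'=G(v,x)-cw,\qquad x'=g(v,x). \tag{2.1}
$$
Here $c\ge0$ and $f,G,g$ are $C^2$. The input $I$ is locally Lipschitz. Inequalities involving $I'$ hold almost everywhere, and inequalities between vectors hold componentwise. When $c=0$, a constant added to $I$ is absorbed by $w$, so rest persists at every input level. As in [14], we regard this case of integral feedback as the canonical Type III regime.

By the *planar model* we mean the system of [14],
$$
v'=F(v)-w+I,\qquad w'=bv-cw. \tag{2.2}
$$
Here $b>0$, and $F$ is $C^2$, convex and positive for large $v$, with $\int^\infty dv/F<\infty$. We place rest at the origin, so that $F(0)=0$ and $F'(0)=-\nu<0$.

Fix a threshold $\theta>0$. A *spike* occurs when $v$ reaches $\theta$ from below. Afterwards the model may be reset at once, be reset after blow-up, or repolarize smoothly. We will say explicitly when we use blow-up itself as the criterion for firing.

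We call $J=I'+cI$ the *drive*. For $c=0$ it is the slope of the input. Eliminating $w$ gives
$$
v''+H(v,v',x)=J(t),\qquad x'=g(v,x), \tag{2.3}
$$
where
$$
H(v,p,x)=(c-f_v)\,p+G-cf-f_x\cdot g .
$$
Conversely, a solution of (2.3) yields one of (2.1), on solving $I'+cI=J$ and setting $w=f+I-v'$.

Our assumptions refer to a voltage range $(v_{\min},\theta]$, with $-\infty\le v_{\min}<0$.

**(A1)** The variable $x$ lies in a product $D$ of closed intervals, which is forward invariant for every voltage trace. On $\mathbb R\times D$ we have $\partial_vg_i\ge0$, $\partial_{x_j}g_i\ge0$ for $j\ne i$, and $\sum_j\partial_{x_j}g_i\le-\lambda<0$.

By the Kamke comparison theorem [16], ordered voltage traces and ordered initial data then give ordered solutions $x$. In the maximum norm, two bounded solutions satisfy
$$
|x(t)-\tilde x(t)|\le e^{-\lambda t}|x(0)-\tilde x(0)|+C\int_0^te^{-\lambda(t-r)}|v(r)-\tilde v(r)|\,dr. \tag{2.4}
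$$
A clamped voltage $v$ therefore has a unique steady state $x_\infty(v)$, which is $C^1$ and nondecreasing in $v$. If $v$ is nondecreasing and $x(0)=x_\infty(v(0))$, then $x'\ge0$ and $x\le x_\infty(v)$.

**(A2)** For $v\in(v_{\min},\theta]$ and $p\ge0$, the function $H(v,p,x)$ is nondecreasing in each component of $x$.

**(A3)** The steady-state drive $h(v)=H(v,0,x_\infty(v))$ satisfies $h(0)=0$, and $h\le0$ on $(v_{\min},0)$.

*Rest* is the state $(v,v',x)=(0,0,x_\infty(0))$. A solution that starts from rest is extended to negative times by that state, with $I=0$. A solution *stays above* $a$ if $v>a$ and $x\ge x_\infty(a)$. For a solution from rest, and before any reset, the first inequality implies the second.

The planar model satisfies (A1)–(A3), with $h=bv-cF$ and $v_{\min}=-\infty$. Assumption (A2) is additive over currents, and it permits the following.

1. *Multistage adaptation.* The function $G$ may be any nondecreasing function of low-pass filtered versions of $v$. A chain of filters satisfies (A1) after rescaling.
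2. *A passive dendritic tree.* In eigenmode coordinates, the tree adds $-g_0v+\sum\kappa_ix_i$ to $f$, where $x_i'=\lambda_i(v-x_i)$ and $\kappa_i\ge0$. Then $\partial_{x_i}H=\kappa_i(\lambda_i-c)$, which is nonnegative if $\lambda_i\ge c$.
3. *Gated currents.* Let $y'=\rho_+(v)(1-y)-\rho_-(v)y$, with $\rho_+$ increasing, $\rho_-$ decreasing and $\rho=\rho_++\rho_-\ge\lambda$. A current $\bar gy^j(E-v)$, with $j$ a positive integer, gives
$$
\partial_yH=\bar gj\Big[y^{j-1}p+(v-E)\big((c-j\rho)y^{j-1}+(j-1)\rho_+y^{j-2}\big)\Big].
$$
This is nonnegative for an inward current ($v\le E$) with $j=1$ and $\rho\ge c$. It is also nonnegative for an outward current ($v\ge E$) with $j\rho\le c$.
4. *Inactivation.* A current $(1-y)\phi(v)$ with $\phi,\phi'\ge0$ gives $\partial_yH=\phi'p+(c-\rho)\phi$, which is nonnegative if $\rho\le c$.

Roughly speaking, (A2) asks that positive feedback be faster than $c$ and negative feedback be slower. For $c=0$ it allows items 1 and 2 and the inward currents of item 3.

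One may also take $G=0$ and $w=0$, so that $c$ is a free parameter. For large $c$, items 3 and 4 then give (A2) for the Hodgkin–Huxley equations with instantaneous sodium activation. The admissible voltages run from the potassium reversal potential to the peak of the sodium current.

## 3. Slope Detection and Post-Inhibitory Facilitation

The threshold will be read off from one experiment, in which the cell is held at a voltage $a$ and then released under a constant drive. For $c=0$, a constant drive is a linear ramp of current.

**Definition.** Let $a\in(v_{\min},0]$. The *release solution* $(V,X)$ with drive $\beta$ is the solution of (2.3) with $J\equiv\beta$ and
$$
V(0)=a,\qquad V'(0)=0,\qquad X(0)=x_\infty(a).
$$
The drive $\beta$ *succeeds* if $\beta>h(a)$ and $V$ reaches $\theta$ at a finite time $T$, with $V'>0$ on $(0,T]$. Otherwise it *fails*. The *critical drive* $\beta_a$ is the supremum of the drives that fail. The release solution with this drive is the *critical solution*.

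For statements about timing we add one assumption.

**(A4)** We have $h'>0$ on $(v_{\min},\theta]$, and $\beta_a<h(\theta)$ for all $a\in(v_{\min},0]$.

The second condition says that the cell can fire by overshooting a subthreshold steady state. We show in Step 1 below that it follows from the first whenever $f_v(\theta,x_\infty(\theta))>c$. Thus the planar Type III model satisfies (A4) as soon as $F'(\theta)>0$.

**Theorem 3.1.** *Assume (A1)–(A3), and fix $a\in(v_{\min},0)$.*

*(i) Let $\beta>0$. There is an input with $J\le\beta$ that takes the neuron from rest to a spike while keeping $v>a$ if and only if $\beta>\beta_a$. In that case, a slow hyperpolarization followed by the constant drive $\beta$ does so.*

*Assume in addition that (A4) holds and that $\beta_a>0$.*

*(ii) The critical solution reaches $\theta$, with zero velocity, at a finite time $T_a$. Let any solution, with any input, spike at time $t_0$. Suppose that on $[t_0-T_a,t_0)$ it stays above $a$ and is not reset. Then $J>\beta_a$ on a subset of this window of positive measure. The window cannot be shortened.*

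*(iii) We have $\beta_a<\beta_{a'}$ for all $a'\in(a,0]$.*

**Remark.** Suppose that $v_{\min}=-\infty$, and put $\beta_*=\inf_a\beta_a$. Every trajectory is bounded below up to its first spike. Hence, for $\beta>0$, *some input with $J\le\beta$ fires the resting cell if and only if $\beta>\beta_*$*. This places no restriction on the amplitude of the input, on its duration, or on how fast it falls.

Parts (i) and (iii) make a form of PIF the optimal strategy. If $a<a'<0$ and $\beta_a<\beta\le\beta_{a'}$, then inputs with $J\le\beta$ can fire the resting cell, but only after hyperpolarizing it at least to $a'$.

The proof rests on a comparison lemma. A *template* is a nondecreasing function $V$, with locally Lipschitz derivative and values in $(v_{\min},\theta]$, of one of two kinds:

- $V$ is defined on $[0,T]$, with $T<\infty$ and $V'(T)=0$; or
- $V$ is defined on $[0,\infty)$ and does not attain its supremum, in which case we write $T=\infty$.

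Its *height* is $s=\sup V$. Its drive is
$$
\mathcal J_V=V''+H(V,V',X),\qquad\text{where } X'=g(V,X),\quad X(0)=x_\infty(V(0)).
$$

**Lemma 3.2.** *Assume (A1)–(A2), and let $V$ be a template of height $s$. Let $(v,x)$ solve (2.3) without resets on $[t_0-T,t_0]$, or on $(-\infty,t_0]$ if $T=\infty$, and stay above $V(0)$ there. Suppose that $v(t_0)=s$ and $v'(t_0)\ge0$. If $T=\infty$, suppose also that $v<s$ somewhere. Then there are times $t_0-T\le\tau<t_1\le t_0$ such that $v(t_1)=V(t_1-\tau)$ and:*

*(a) $J(t)>\mathcal J_V(t-\tau)$ on a subset of $(\tau,t_1)$ of positive measure;*

*(b) if $J$ and $\mathcal J_V$ are continuous, then $J(t_1)\ge\mathcal J_V(t_1-\tau)$.*

*Proof.* Call a real number $\tau\in[t_0-T,t_0]$ admissible if $V(t-\tau)\ge v(t)$ for some $t\in[\tau,t_0]$. If $T<\infty$, then $t_0-T$ is admissible. If $T=\infty$, then every sufficiently negative $\tau$ is admissible. The admissible set is closed, so it has a largest element $\tau$.

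Put $\delta(t)=v(t)-V(t-\tau)$ on $[\tau,t_0]$. Then $\delta(\tau)>0$. By maximality, $\delta\ge0$ and $\delta(t_1)=0$ for some $t_1>\tau$.

We claim that $\delta'(t_1)=0$. This is clear if $t_1<t_0$. If $t_1=t_0$, the template is at its maximum and has zero derivative, so $\delta'(t_0)=v'(t_0)\ge0$. The reverse inequality holds because $\delta\ge0$ to the left of $t_0$.

Evaluate $V$ and $X$ at $t-\tau$. Comparison gives $x\ge X$ on $[\tau,t_0]$, and (A2) then gives $H(V,V',x)\ge H(V,V',X)$. Since $H$ is locally Lipschitz,
$$
\delta''\le J-\mathcal J_V+C(\delta+|\delta'|). \tag{3.1}
$$
In case (b) we have $\delta''(t_1)\ge0$, and the claim follows.

If (a) were false, we would have $\delta''\le C(\delta+|\delta'|)$ on $(\tau,t_1)$. The nonnegative Lipschitz function $N=\delta+\max(-\delta',0)$ would then satisfy $N'\ge-(C+1)N$ and $N(t_1)=0$. Gronwall's lemma would give $N\equiv0$ on $[\tau,t_1]$, contradicting $\delta(\tau)>0$. ∎

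*Proof of Theorem 3.1.*

*Step 1: The critical solution is a template.* Follow a release solution with $\beta>h(a)$ for as long as $V'>0$ and $V<\theta$. During this upstroke, $X$ is nondecreasing and $x_\infty(a)\le X\le x_\infty(V)$. Therefore $|H|\le C(1+V')$, which has two consequences.

First, $dV'/dV$ is bounded wherever $V'\ge1$, so $V'$ is bounded, uniformly for bounded $\beta$. Second, if $\beta>2C$ then $V''>0$ whenever $V'\le1$, so large drives succeed.

Success is stable under small changes of $\beta$, $a$ and $X(0)$, because $V''(0)>0$ and the crossing of $\theta$ is transversal. Hence $\beta_a$ is finite, $\beta_a$ fails, and all larger drives succeed.

Suppose that $\beta_a>h(a)$, as is the case if $\beta_a>0$. The upstroke of the critical solution is then a template, of some height $s\le\theta$. There are two cases.

If $T=\infty$, then $X\to x_\infty(s)$. Also $V'\to0$, since $V$ converges and $V''$ is bounded. It follows that $h(s)=\beta_a$.

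If $T<\infty$, then $p=V'\ge0$ satisfies
$$
p''+H_pp'+H_vp=-H_x\cdot X'\le0 .
$$
If $p'(T)$ vanished, the Gronwall argument of Lemma 3.2 would give $p\equiv0$. Thus $V''(T)<0$, and $\beta_a<H(s,0,X(T))\le h(s)$.

In both cases $h(s)\ge\beta_a$. By (A3), $\beta_a>0$ therefore implies $s>0$.

We can now justify the criterion for (A4). If $h'>0$, then $\beta_a\ge h(\theta)$ is possible only when $T=\infty$ and $s=\theta$. If also $f_v(\theta,x_\infty(\theta))>c$, then for large $t$
$$
V''\ge h(\theta)-h(V)+(f_v-c)V'>0 .
$$
This is incompatible with $0<V'\to0$.

*Step 2: No input does better than the critical solution.* Let $0<\beta\le\beta_a$, and let a solution from rest spike while keeping $v>a$. Let $t_0$ be the first time at which it reaches the height $s\in(0,\theta]$ of the critical template. Lemma 3.2(a) shows that $J>\beta_a$ on a set of positive measure. So the input does not satisfy $J\le\beta$.

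*Step 3: The bound is sharp.* Let $\beta>\max(\beta_a,0)$. Choose $a_1\in(a,0)$ so close to $a$ that $\beta$ succeeds from $a_1$. Prescribe $v(t)=a_1\chi(\varepsilon t)$, where $\chi$ is smooth, nondecreasing, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$. Let $x$ follow this trace, and define $J$ by (2.3).

Apply (2.4), comparing with the constant trace equal to $v(t)$. This gives $x=x_\infty(v)+O(\varepsilon)$. For small $\varepsilon$, (A3) therefore gives
$$
J=h(v)+O(\varepsilon)\le\beta .
$$
At time $1/\varepsilon$ the state is $(a_1,0,x_\infty(a_1)+O(\varepsilon))$. Switch to $J=\beta$. By the stability of success, $v$ increases to $\theta$. This proves (i).

*Step 4: The critical solution reaches threshold in finite time.* Assume (A4) and $\beta_a>0$. If $T<\infty$ and $s<\theta$, then $V''(T)<0$ shows that slightly larger drives also fail, which is impossible. If $T=\infty$, then $h(s)=\beta_a$, so $s<\theta$ by (A4). We must exclude this second case.

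Take drives $\beta^{(k)}\downarrow\beta_a$. Their release solutions $(V_k,X_k)$ reach $\theta$ at times $T_k$, and $T_k\to\infty$ by continuous dependence. By the bounds of Step 1, a subsequence of $(V_k,X_k)(\cdot+T_k)$ converges locally uniformly on $(-\infty,0]$. The limit $(U,Y)$ is a nondecreasing solution with drive $\beta_a$, and $U(0)=\theta$.

For fixed $t\le0$ and $r>0$, we have $V_k(t+T_k)\ge V_k(r)$ for large $k$, and likewise for $X_k$. Hence $U\ge s$ and $Y\ge x_\infty(s)$. As $t\to-\infty$, $(U,Y)$ tends to a steady state with drive $\beta_a$. Since $h'>0$, this forces $U(-\infty)=s$.

Now consider the templates $V+\eta$ for small $\eta\ge0$, with associated variables $X_\eta$. The derivative $\xi=\partial_\eta X_\eta$ solves $\xi'=g_x\xi+g_v$. By (A1), $X_\eta\to x_\infty(s)$ and $\xi\to x_\infty'(s)$ as $(t,\eta)\to(\infty,0)$. In the same limit,
$$
\partial_\eta\mathcal J_{V+\eta}(t)=H_v+H_x\cdot\xi\longrightarrow h'(s)>0 .
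$$
So there is a time $t_*$ such that $\mathcal J_{V+\eta}(t)>\beta_a$ for all $t\ge t_*$ and all small $\eta>0$. Fix such an $\eta$ with $V(t_*)+\eta<s$ and $s+\eta<\theta$.

Apply Lemma 3.2(b) to the template $V+\eta$ and the solution $(U,Y)$, taking for $t_0$ a time at which $U=s+\eta$. We obtain a time $t$ with
$$
V(t)+\eta\ge s\qquad\text{and}\qquad\mathcal J_{V+\eta}(t)\le\beta_a .
$$
The first inequality forces $t>t_*$, which contradicts the second. Hence $T_a:=T$ is finite and $s=\theta$.

*Step 5: Timing and strict facilitation.* Lemma 3.2(a), applied with the critical template, now gives the inequality in (ii). On any shorter window ending at $T_a$, the critical solution itself stays above $a$ and has $J=\beta_a$. So the window cannot be shortened.

For (iii), extend release solutions from $a'$ to negative times by their initial state, whose drive is $h(a')\le0$. They stay above $a$ until they spike. By (ii), every drive that succeeds from $a'$ exceeds $\beta_a$, so $\beta_{a'}\ge\beta_a>0$. Step 4 then applies to $a'$, so the critical solution from $a'$ also spikes. Applying (ii) to it gives $\beta_{a'}>\beta_a$. ∎

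**Remark.** Let $V$ be any template with $V(0)=a$, positive height, and $\mathcal J_V\ge\mu>0$. Steps 2 and 3 show that $\beta_a\ge\mu$. So trial upstrokes give rigorous lower bounds. Here are two for the planar model with $c=0$.

First, suppose that $F'(v_1)\le-2\sqrt b$ for some $v_1\in(0,\theta]$. The templates $V=v_1-(v_1-a)e^{-\sqrt b\,t}$ give $\beta_*\ge bv_1$. In particular, $\beta_*>0$ whenever $\nu^2>4b$.

Second, let $F=v^2-\nu v$ and $\theta>\nu/2$. Then
$$
\mathcal J_V=V''+\tfrac12b\nu+(2V-\nu)\big(\tfrac12b-V'\big).
$$
Let $V$ rise at speed $b/2$ to $\nu/2$ and then decelerate uniformly so as to stop at $\theta$. We obtain
$$
\beta_*\ge\frac{b\nu}2-\frac{b^2}{8\theta-4\nu}
$$
whenever the right side is positive.

We next pass to the convention of [14], in which firing means blow-up. An increasing solution of the planar model with constant drive $\beta$ has a *profile* $v'=P(v)$, which satisfies
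$$
P'=F'(v)-c+\frac{\beta-h(v)}{P}. \tag{3.2}
$$

**Lemma 3.3.** *Let $P>Q>0$ solve (3.2) on a half-line $[v_0,\infty)$, with drives $\beta\ge\beta'$ respectively. Then $\int^\infty dv/P<\infty$.*

*Proof.* We have $F'\to\infty$, and it suffices to show that $P'\ge F'/2$ for large $v$. If $c>0$, this follows from $h\to-\infty$.

Let $c=0$ and put $\kappa=\sqrt b/2$. If $P\ge\kappa v$ at some sufficiently large $v$, then from that point on
$$
P'\ge F'-2b/\kappa\ge F'/2>\kappa .
$$
Otherwise $Q<P<\kappa v$ for all large $v$, and there
$$
(P-Q)'=\frac{\beta-\beta'}P+\frac{(bv-\beta')(P-Q)}{PQ}\ge\frac{2(P-Q)}{v}.
$$
Then $P-Q$ grows at least quadratically, contradicting $P<\kappa v$. ∎

The critical drive $\beta_a(\theta)$ is nondecreasing in $\theta$. Put $\beta^\infty=\inf_{a<0}\lim_{\theta\to\infty}\beta_a(\theta)$.

**Proposition 3.4.** *In the planar model, $\beta^\infty<\infty$. Let $\beta>0$. If $\beta<\beta^\infty$, then no input with $J\le\beta$ causes blow-up from rest. If $\beta>\beta^\infty$, then some such input does.*

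*Proof.* The function $h(v)-(F'(v)-c-1)(v-a)$ is bounded above on $[a,\infty)$. If $\beta$ exceeds its supremum, the release solution satisfies $V'>V-a$ at all positive times, and so $\beta$ succeeds for every $\theta$. Hence $\beta^\infty<\infty$.

A solution that blows up stays above some $a$ and crosses every level $\theta$. The claim for $\beta<\beta^\infty$ therefore follows from Theorem 3.1(i).

If $\beta>\beta^\infty$, choose $a$ and $\beta'$ with $\lim_\theta\beta_a(\theta)<\beta'<\beta$. The release solutions with drives $\beta$ and $\beta'$ have profiles $P$ and $Q$ on $(a,\infty)$. Near $a$ we have $P>Q$, because $P^2\sim2(\beta-h(a))(v-a)$ and similarly for $Q$. At a meeting point we would have $P'>Q'$, so $P>Q$ throughout.

By Lemma 3.3, the solution with drive $\beta$ blows up. The hyperpolarization of Step 3, aimed at $a$, reaches its initial state exactly. ∎

For a quadratic spike generator with linear auxiliary currents, the blow-up threshold is explicit in every dimension. Let $c=0$ and
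$$
f=v^2-\nu v+\alpha\cdot x,\qquad G=b_0v+\gamma\cdot x,\qquad g=M(x-\mathbf e\,v), \tag{3.3}
$$
where $\mathbf e$ has positive entries and (A1) holds. Put
$$
b=b_0+\gamma\cdot\mathbf e,\qquad q=\gamma-M^{\mathsf T}\alpha,\qquad \ell=-M^{-1}\mathbf e .
$$
The entries of $\ell$ are positive. We assume that $b>0$ and $q\ge0$, which give (A3) and (A2).

**Proposition 3.5.** *In model (3.3), let $\beta>0$. Some input with $I'\le\beta$ causes blow-up from rest if and only if*
$$
\beta>\bar\beta:=\tfrac12\,b\,(\nu-q\cdot\ell).
$$

*Proof.* Here $H=(\nu-2v)p+bv+q\cdot(x-\mathbf ev)$. Put $z=b/2-v'$ and $\zeta=x-\mathbf ev+b\ell/2$. Then
$$
z'=(2v-\nu)z+q\cdot\zeta+\bar\beta-I',\qquad \zeta'=M\zeta+\mathbf ez. \tag{3.4}
$$
Along a given trajectory, this is a linear system with nonnegative off-diagonal coefficients. At rest, $(z,\zeta)=\frac b2(1,\ell)>0$. If $I'\le\bar\beta$, then $(z,\zeta)$ remains nonnegative. Thus $v'\le b/2$, and there is no blow-up.

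Now let $\beta>\bar\beta$, and release the cell from a very negative voltage $a$ with $I'=\beta$. Again $(z,\zeta)$ starts at $\frac b2(1,\ell)$. In this paragraph and the next, constants do not depend on $a$. There are $R,\mu>0$ such that, for $v\le-R$, the matrix of (3.4) maps $\omega=(1,2\ell)$ to a vector at most $-\mu\omega$. While $v\le-R$, the solution is therefore the sum of a homogeneous part of size $O(e^{-\mu t})$ and a bounded nonpositive forced part.

It follows that $v'$ is bounded and that $v'\ge b/2-O(e^{-\mu t})$. So $v$ reaches $-R$, and the time at which it first does so tends to infinity as $a\to-\infty$. During the preceding unit of time, $v$ lies in a fixed compact interval. Variation of constants over that unit of time shows that, at its end, every component of the forced part is below a fixed negative constant. For large $|a|$ we thus obtain $(z,\zeta)<0$. This is an open condition, so by Step 3 it can be reached from rest with $I'\le\beta$.

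Keep $I'=\beta$. Then $(z,\zeta)$ remains negative, so $v'>b/2$, and $y=-z$ satisfies $y'\ge(2v-\nu)y+\beta-\bar\beta$. If the solution were global, we would eventually have $y\ge b/2$ and $dy/dv\ge v/2$. This gives $v'\ge v^2/4-C$ and hence blow-up. ∎

For the planar quadratic model, the threshold is $b\nu/2$. If adaptation is delayed by a filter, with $w'=bx$ and $\tau x'=v-x$, the threshold is $b(\nu-b\tau)/2$.

In the latter case the threshold is not a local bifurcation. Put $d=\nu-2\beta/b$. By the Routh–Hurwitz criterion, the steady state of (2.3) under a ramp of slope $\beta$ is stable when $d>0$ and $d(1+d\tau)>b\tau$. At the threshold $d=b\tau$, so it is still stable there.

## 4. Phase Locking

We now take $c=0$, so that the drive is the slope.

**Definition.** A spike at time $t_0$ is *locked to the slope $\beta$ with delay $L$* if $I'>\beta$ on a subset of $[t_0-L,t_0]$ of positive measure.

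For a periodic input, locked spikes are confined to the phases that lie at most $L$ after a steep part of the cycle. This is a restriction whenever the cycle has a longer stretch with no steep part. Parts (i) and (ii) of Theorem 3.1 give the following at once.

**Corollary 4.1.** *Assume (A1)–(A4), with $c=0$ and $\beta_a>0$. Consider any input and any solution that stays above $a$. Every spike that comes more than $T_a$ after the initial time and after the last reset is locked to the slope $\beta_a$ with delay $T_a$. The statement is false for every larger slope.*

For example, let $I=I_0+A\sin\omega t$. There are no such spikes if $A\omega\le\beta_a$. Otherwise their phases lie in the arc
$$
[-\varphi,\ \varphi+\omega T_a],\qquad \varphi=\arccos\frac{\beta_a}{A\omega},
$$
whatever the mean level $I_0$. In a model without resets, this covers every spike after time $T_a$.

In the planar model we can dispense with the lower bound on the voltage and also control spikes within a burst. We use the reset $(v,w)\mapsto(v_R,w+w_R)$ at $v=\theta$, where $v_R<\theta$ and $w_R>0$.

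**Theorem 4.2.** *Consider the planar model with $c=0$ and $F'(\theta)>0$. Suppose that $\int_{-\infty}dv/F<\infty$, as for the quadratic and quartic models, and let $0<\beta<\beta_*$. There are finite constants $T$ and $w_0\ge0$, independent of the input and of $w_R$, with the following properties.*

*(i) For every input and initial condition, each spike that comes at least $T$ after the initial time and after the previous spike is locked to the slope $\beta$ with delay $T$.*

*(ii) Let $w_R>w_0$. For each $S$ there is an $L$ such that, for every input with $I'\le S$ and every initial condition, all sufficiently late spikes are locked to the slope $\beta$ with delay $L$.*

*One has $w_0=0$ if $v_R\ge\beta/b$. Statement (i) is false for every $\beta>\beta_*$.*

**Remark.** Locking to slopes requires Type III excitability in this family. If $c>0$, a large constant input removes all equilibria. A solution that stopped spiking would be bounded, which is impossible for a planar flow without equilibria. So the cell fires forever with $I'=0$.

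*Proof.*

*Step 1: A profile that arrives from $-\infty$ in finite time.* Follow the solution with drive $\beta$ backward from $(v,v')=(\theta,0)$. Since $\beta<\beta_a<b\theta$, it has a profile $P$ with $P^2\sim2(b\theta-\beta)(\theta-v)$ near $\theta$.

Let $P_a$ be the profile of the critical solution from $a$. Near $\theta$ we have $P>P_a$. At a meeting point, (3.2) would give $P'<P_a'$, which is impossible if $P>P_a$ just to its right. Hence $P>P_a$ on $(a,\theta)$ for every $a$. Equation (3.2) also prevents $P$ from diverging at a finite voltage. So $P$ is defined and positive on $(-\infty,\theta)$.

The same construction with a drive $\beta'\in(\beta,\beta_*)$ gives a profile $Q<P$. The functions $P(-v)$ and $Q(-v)$ solve (3.2) for the nonlinearity $F(-v)$, with drives $-\beta>-\beta'$. Lemma 3.3 therefore gives
$$
T:=\int_{-\infty}^\theta\frac{dv}{P(v)}<\infty .
$$

*Step 2: A spike under small slopes must be a fast one.* Between spikes, $z=P(v)-v'$ satisfies
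$$
z'=\frac{bv-\beta}{P(v)}\,z+\beta-I'.
$$
Suppose that $I'\le\beta$ on a reset-free interval ending in a spike. If $z$ were positive at some time, it would remain positive, and it would increase once $v>\beta/b$. This would give $v'<0$ at the spike, which is impossible.

So $v'\ge P(v)$ on the whole interval, and its length is less than $T$. This proves (i). The failure of (i) for $\beta>\beta_*$ follows from Theorem 3.1(i).

*Step 3: Bursts are finite.* Put $u=w-I$, so that $v'=F(v)-u$ and $u'=bv-I'$. Define
$$
w_0=\int_{v_R}^\theta\frac{\max(\beta-bv,0)}{P(v)}\,dv .
$$
We record the value of $u$ just before each reset. By Step 2, if $I'\le\beta$ between two consecutive spikes, this value increases by at least $w_R-w_0$. It never exceeds $F(\theta)$, because $v'\ge0$ at a spike.

For a lower bound, let $\kappa=w_R/(\theta-v_R)$. The quantity $E=u+\kappa v$ is unchanged by resets. Since $F$ is superlinear in both directions,
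$$
E'=-\kappa E+\kappa F(v)+(b+\kappa^2)v-I'\ge-\kappa E-C-S .
$$
At all late spikes we thus have $u\ge-u_0$, where $u_0=1+\kappa\theta+(C+S)/\kappa$.

A late interval on which $I'\le\beta$ therefore contains at most
$$
N=1+\frac{F(\theta)+u_0}{w_R-w_0}
$$
spikes. If it ends in a spike, Step 2 shows that its length is less than $NT$. So (ii) holds with $L=NT$. ∎

## 5. Coincidence Detection

Consider first a stream of synaptic currents $I(t)=I_0+\sum_j\psi(t-t_j)$, with finitely many arrivals before any given time. Let the waveform $\psi$ be Lipschitz and vanish for $t\le0$. Suppose that $\psi'\le\sigma$, and that $\psi$ is nonincreasing after a rise time $r$. Then $I'(t)$ is at most $\sigma$ times the number of arrivals in $[t-r,t]$. This gives the following.

**Corollary 5.1.** *Every spike covered by Corollary 4.1 is preceded, within time $T_a+r$, by more than $\beta_a/\sigma$ arrivals in a single interval of length $r$.*

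The decay time of the synaptic current plays no role in this bound. Inputs that are too dispersed cannot fire the cell in this way, however much current they accumulate.

For two brief pulses in the planar Type III model, we can give a necessary and sufficient condition. Firing now means blow-up. A pulse of size $k$ is the jump $v\mapsto v+k$, and $I=0$ between pulses.

Let $k_c$ be the infimum of the pulse sizes that fire the resting cell. It is positive because rest is stable. It is finite by the first alternative in the proof of Lemma 3.3, since $F(k)/k\to\infty$.

**Definition.** The neuron is a *coincidence detector* if the following holds for all $k_1,k_2\in(0,k_c)$. The set of lags $\Delta\ge0$ for which a pulse $k_1$, followed after time $\Delta$ by a pulse $k_2$, fires the resting cell is either empty or a bounded interval containing $0$.

**Theorem 5.2.** *The planar model with $c=0$ is a coincidence detector if and only if $\nu^2\ge4b$, that is, if and only if rest is a node.*

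*Proof.* Suppose first that $\nu^2\ge4b$, and let $\mu>0$ solve $\mu^2-\nu\mu+b=0$.

*Step 1: A region without spikes.* By convexity, $F(v)+\nu v\ge0$. Hence
$$
(w+\mu v)'=-\mu(w+\mu v)+\mu\big(F(v)+\nu v\big)\ge-\mu(w+\mu v).
$$
Also $v'<0$ when $v=0$ and $w>0$. So $\Sigma=\{v\le0,\ w+\mu v\ge0\}$ is forward invariant. It lies in $\{w\ge0\}$ and contains no point that fires.

*Step 2: Ordering in the quadrant $\Omega=\{v>0,\ w\ge0\}$.* In $\Omega$ the variable $w$ increases, and an orbit can leave only by entering $\Sigma$. An orbit that remains in $\Omega$ is unbounded in $v$. Otherwise it would either converge to an equilibrium with $w>0$, of which there is none, or have $w\to\infty$ and $v'\to-\infty$.

Moreover, $v''=-bv<0$ wherever $v'=0$ in $\Omega$. So an orbit that remains in $\Omega$ has $v'>0$ throughout, and it is the graph of an increasing function $w(v)$. Every orbit that starts in $\Omega$ below this graph has a larger profile, and so fires by Lemma 3.3. This proves:

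$(*)$ *If the orbit of $(v_0,w_0)\in\Omega$ remains in $\Omega$, then every other point of $\Omega$ with $v\ge v_0$ and $w\le w_0$ fires.*

In particular, $(*)$ applies whenever $(v_0,w_0)$ itself fires.

Orbits in $\Omega$ also satisfy
$$
\frac{dv}{dw}=\frac{F(v)}{bv}-\frac{w}{bv}.
$$
The right side is nondecreasing in $v$, because $F$ is convex and $F(0)=0$. Hence the horizontal distance between two orbits is nondecreasing in $w$.

*Step 3: The window.* Let $(v(t),w(t))$ be the orbit of $(k_1,0)$. Since $k_1<k_c$, statement $(*)$ shows that it enters $\Sigma$ at a finite time $t^*$.

If $\Delta\ge t^*$, the second pulse lands in $\Sigma$ or at a point of $\Omega$ with $v\le k_2$. If that point fired, then so would $(k_2,0)$, by $(*)$. So all effective lags are smaller than $t^*$.

Now let $\Delta_1<\Delta_2<t^*$, with $\Delta_2$ effective. After a second pulse at time $\Delta_1$, the orbit stays at least $k_2$ to the right of the unperturbed one. Either it blows up before reaching the level $w(\Delta_2)$, or it reaches that level with $v\ge v(\Delta_2)+k_2$. In the latter case it fires by $(*)$. Thus $\Delta_1$ is effective, and the neuron is a coincidence detector.

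*Step 4: The focus.* Suppose that $\nu^2<4b$. For small $k_1$, the orbit of $(k_1,0)$ crosses $\{w=0\}$ at some $v_1<0$ and later at some $v_2>0$, with $|v_1|,v_2<k_c/2$. Choose a pulse size $k\in[k_c,k_c+v_2)$ that fires the resting cell, and put $k_2=k-v_2\in(k_c/2,k_c)$.

A second pulse at the later crossing lands at $(k,0)$ and fires. At the earlier crossing it lands at $(k_2+v_1,0)$, where $0<k_2+v_1<k_c$, and does not fire. So the set of effective lags is nonempty and is not an interval containing $0$. ∎

## 6. Discussion

For the models considered here, one protocol determines the slope threshold for all inputs. Under (A4), and when the threshold is positive, it also bounds the delay of the response. This ties together four properties that were previously studied separately. The critical slope governs slope detection, and the protocol that attains it is a post-inhibitory one. The bound on the delay gives phase locking and a constraint on coincidence.

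The idea of a minimal current gradient is classical, and Hill derived one from a linear model of accommodation [9]. Critical rates for prescribed ramps have been linked to canards in slow–fast systems, including Type III neurons [18, 19]. Ashwin et al. [1] studied a planar quadratic example under a linear ramp, and Bainier et al. [2] found an exact threshold for a high-pass motif in a singular limit. The curve $v'=b/2$ in the planar case of Proposition 3.5 is the familiar invariant parabola of the canard normal form [11].

The closest result we know that ranges over all inputs is due to Zhang [20], who found a sharp speed threshold by optimal control for scalar equations with a rigid shift. To our knowledge, an exact slope threshold over all waveforms has not previously been obtained for a class of neuron models of arbitrary dimension.

Stimuli that hyperpolarize before they depolarize have been found to be efficient for other costs. Forger, Paydarfar and Clay [7] observed this numerically and experimentally. Tong and Sepulchre [17] observed it in a numerical study of minimal energy, in which they also treat the voltage trace as the free variable. Theorem 3.1 proves optimality of such a stimulus when the cost is the maximal drive. The technique of Lemma 3.2 is the sliding method of Berestycki and Nirenberg [4], and the bounds from trial upstrokes resemble the variational bounds of Hadeler and Rothe [8] for wave speeds. The new point is that this method applies to the slope of the input in a system with negative feedback.

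Phase locking and coincidence detection in Type III models were explored computationally by Meng, Huguet and Rinzel [12]. Rubin and Bose [13] analyzed coincidence detection for a voltage equation coupled to a decaying input. More recently, Rubin, Signerska-Rynkowska and Touboul [15] introduced dynamic threshold curves to approximate the distribution of spike times under noise. Bartłomiejczyk, Belmonte-Beitia and Signerska-Rynkowska [3] proved results on periodic solutions of a forced model with a moving threshold. Our results are deterministic, and in that setting they give explicit sets of phases outside which firing is impossible.

Several limitations remain. Our statements about the slope alone require $c=0$, and (A2) then excludes outward gates with a finite relaxation time. Biophysical auditory models rely on such gates, so the slope theorem does not apply to them as they stand. Our timing bounds concern the crossing of a finite threshold, not the instant of blow-up. Theorems 4.2 and 5.2 are planar, and we have not treated noise or conductance inputs. It would be particularly interesting to know which input is optimal under a pure slope constraint when (A2) fails.
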